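\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Optimality determines the resolution ODEs of first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Luo (arXiv:2603.07075) attach an $O((\sqrt s)^r)$-resolution ordinary differential equation (ODE) to each momentum method that can be written as a near-identity map with time step $\sqrt s$. We study the converse problem, where only the worst-case guarantee of a fixed-step method is known. For smooth convex minimization, suppose that an $N$-step method, with arbitrary memory and variable parameters, is optimal up to a relative loss $\eps$. We prove that, on bounded time intervals, its output and all but $O(\eps N)$ of its iterates lie within $O(\eps+s)$ of the solution of
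$X''+\frac3tX'+\sqrt s\,\nabla^2F(X)X'+2\nabla F(X)=0$.
Both orders in $\eps$ are sharp. Thus every asymptotically optimal fixed-step method discretizes Nesterov's ODE. More generally, optimality to order $r$ in $\sqrt s$ determines the trajectory to order $r$. For strongly convex minimization, we prove the analogous result for constant-parameter methods of arbitrary memory. We also show that every accelerated family of such methods, optimal or not, has an inertial continuous limit along a subsequence.
\end{abstract}

\section{Introduction}
Differential equations are a standard tool for explaining why some first-order methods converge faster than gradient descent. The explanation usually begins with a particular algorithm and derives an equation from it. This leaves open whether the equation describes acceleration itself or only the algorithm that was chosen. To separate the two, we consider all \emph{fixed-step methods} for minimizing a function $F$:
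\begin{equation}\label{eq:fsm}\tag{FSM}
x_k=x_0-s\sum_{j<k}B_{kj}\nabla F(x_j),\quad 0\le k\le N.
\end{equation}
Here $s>0$ is the step size and the real coefficients $B_{kj}$ are arbitrary. The methods with \emph{constant parameters} are the multistep recursions
\begin{equation}\label{eq:ms}\tag{MS}
\sum_{i=0}^m\alpha_ix_{k-i}=-s\sum_{i=1}^m\beta_i\nabla F(x_{k-i}),\qquad \alpha_0=1,\quad\sum_{i=0}^m\alpha_i=0.
\end{equation}
They include the heavy-ball method (HB) \cite{Polyak} and the strongly convex version of Nesterov's accelerated gradient method (NAG) \cite{Nesterov}.

\subsection{Low-resolution and high-resolution models}
Su, Boyd and Cand\`es \cite{SBC} showed that, on the time scale $t=k\sqrt s$, the convex version of NAG tends to
\begin{equation}\label{eq:sbc}
X''+\frac3tX'+\nabla F(X)=0.
\end{equation}
For $\mu$-strongly convex objectives, HB and NAG share the limit $X''+2\sqrt\mu X'+\nabla F(X)=0$, although only NAG accelerates \cite{LRP,GTD}. Shi et al.\ \cite{Shi} distinguished them by the term $\sqrt s\,\nabla^2F(X)X'$, known as Hessian-driven damping \cite{APR}.

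Lu \cite{Lu} organized such corrections into a hierarchy of resolution ODEs, and Wang and Luo \cite{WL} extended the hierarchy to momentum and variable parameters. Their construction applies to a method that admits a smooth template $X^+=\Phi(X,\sqrt s)$ with $\Phi(X,0)=X$. Kernel models \cite{KY} allow longer memory, and start from coefficients that have a limit. A general family of methods has no such structure: its memory may grow as $s\to0$, and its coefficients may oscillate or blow up. This suggests the first question.\\[3pt]
\textit{{\bf Question 1}: must an accelerated method have a continuous limit on the time scale $\sqrt s$, and must that limit be inertial?}

\subsection{Optimal methods}
The best guarantees are known exactly. Let $\theta_{-1}=0$, and define positive numbers by $\theta_k^2-\theta_k=\theta_{k-1}^2$ for $0\le k<N$ and $\theta_N^2-\theta_N=2\theta_{N-1}^2$. Put
\[
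\bar w_k=2\theta_k\ \ (k<N),\qquad\bar w_N=\theta_N,\qquad\bar W_k=\sum_{j\le k}\bar w_j,
\]
so that $\bar W_k=2\theta_k^2$ for $k<N$ and $\bar W_N=\theta_N^2$. The optimized gradient method \cite{DT,KF} is
\begin{equation}\label{eq:ogm}\tag{OGM}
\bar W_kx_k=\bar W_{k-1}\big[x_{k-1}-s\nabla F(x_{k-1})\big]+\bar w_k\Big[x_0-s\sum_{j<k}\bar w_j\nabla F(x_j)\Big].
\end{equation}
For convex $F$ with $1/s$-Lipschitz gradient it satisfies $2s\theta_N^2(F(x_N)-F^*)\le\nm{x_0-x^*}^2$, and Drori \cite{Drori} proved that $\theta_N^2$ is the best possible constant. In the strongly convex case, the best linear rate is $\bar\rho=1-\sqrt{\mu s}$ \cite{DroriTaylor}. It is attained by the triple momentum method \cite{TMM},
\begin{equation}\label{eq:tm}\tag{TM}
x_{k+1}=x_k-(1+\bar\rho)s\nabla F(x_k)+\frac{\bar\rho^2}{2-\bar\rho}\big[x_k-x_{k-1}-s\nabla F(x_k)+s\nabla F(x_{k-1})\big].
\end{equation}
Continuous models of these two methods appear in \cite{SRR,KY,SGK}.

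Optimality need not determine a method. Nonexpansive fixed-point problems \cite{YRG} and Lipschitz convex problems \cite{ZG} have large families of exactly optimal methods. For smooth convex problems, however, Grimmer, Jo and Park \cite{GJP} recently proved that \eqref{eq:ogm} is the only exactly optimal method of the form \eqref{eq:fsm}. Their theorem concerns equality at a fixed $N$. A statement about continuous limits needs control of nearly optimal methods that is uniform in $N$, and such methods can have arbitrarily large coefficients (Remark \ref{rem:sharp}).

For constant parameters, the closest work is that of Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT}, who study second-order families with fixed finite memory. In the two-step family, they show that the optimal leading constant forces the limiting parameters of \eqref{eq:tm}. For larger fixed memory, they single out its limiting transfer function under a sign condition. Two further questions remain for general methods.\\[3pt]
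\textit{{\bf Question 2}: do all asymptotically optimal methods have the same low-resolution ODE?}\\[3pt]
\textit{{\bf Question 3}: does optimality also determine the high-resolution terms?}

\subsection{Main contributions}
We measure a method by its relative loss $\eps$ against the optimal guarantee (Definitions \ref{def:loss} and \ref{def:rate}). Our main result, Theorem \ref{thm:main}, is a stability theorem with absolute constants. When $N\sqrt s$ is bounded, the output of any method \eqref{eq:fsm} and all but $O(\eps N)$ of its iterates stay within $O(\eps)$ of those of \eqref{eq:ogm}. This holds on every smooth objective, convex or not. Consequently, they stay within $O(\eps+s)$ of the solution of
\begin{equation}\label{eq:ode-c}
X''+\frac3tX'+\sqrt s\,\nabla^2F(X)X'+2\nabla F(X)=0.
\end{equation}
Without the $\sqrt s$-term, this is \eqref{eq:sbc} run $\sqrt2$ times faster. Theorem \ref{thm:tm} is the counterpart for \eqref{eq:ms}, with constants independent of the memory and with no exceptional iterates. The equation in that case is
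\begin{equation}\label{eq:ode-sc}
X''+3\sqrt\mu X'+\sqrt s\,\big(\nabla^2F(X)-\mu I\big)X'+2\nabla F(X)=0.
\end{equation}

The estimates are linear in $\eps$, so a loss $o((\sqrt s)^r)$ determines the trajectory to order $r$. This answers {\bf Questions 2} and {\bf 3}. Theorem \ref{thm:limit} answers {\bf Question 1} for constant parameters. Every family with rate $1-(\gamma+o(1))\sqrt{\mu s}$, $\gamma>0$, has a subsequential limit, possibly with memory. The limit has Lipschitz velocity and starts from rest with acceleration $-c\nabla F(x_0)$, where $2\gamma^2\le c\le2$.

The proofs start from the dual certificates of performance estimation \cite{DT,THG}. Algebraic reductions were used for exact uniqueness in \cite{GJP}, and elimination of a certificate by Schur complements appears in \cite[Appendix C.5]{VGGT}. We read the elimination as a normal form that is valid for every method, and we control the iterates in the Dirichlet norms of the Schur complements. For constant parameters, the certificates are Zames--Falb multipliers \cite{ZF,LRP,Freeman}. Their exactness in unrestricted dimension is known \cite{KS,PT}, and memory-independent rate bounds were derived from fixed multipliers in \cite{LS}. We include the short duality argument that we need.

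\subsection{Notations and organization}
We write $\mathcal F^1_L$ for the convex functions with $L$-Lipschitz gradient that have a minimizer $x^*$, and $\mathcal S^1_{\mu,L}$ for those that are $\mu$-strongly convex. Guarantees are required in every finite dimension. The letter $C$ denotes positive absolute constants that may change from line to line. The all-ones vector is $\one$, and $e_N$ is the last coordinate vector. Matrices act on sequences of vectors by $(Bg)_k=\sum_jB_{kj}g_j$. The $n$-th coefficient of a power series $H$ is $H_n$.

Section \ref{sec:mult} constructs and factorizes the certificates. Sections \ref{sec:var} and \ref{sec:const} treat variable and constant parameters, respectively. Section \ref{sec:ode} derives the resolution ODEs and shows that the estimates are sharp. Section \ref{sec:con} concludes.

\section{Worst-Case Guarantees and Multipliers}\label{sec:mult}
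\subsection{Existence of multipliers}
Let $\mathcal I$ be a finite set. Consider vectors $y_i,u_i$ and numbers $\phi_i$ for $i\in\mathcal I$, and put $(y_*,u_*,\phi_*)=(0,0,0)$. We call these data \emph{admissible} if
\[
I_{ij}:=\phi_i-\phi_j+\dual{u_j,y_j-y_i}\ge0\quad\forall\,i,j\in\mathcal I\cup\{*\}.
\]
By the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}, this holds if and only if there is $F\in\mathcal F_1^1$, with minimizer $0$ and $F(0)=0$, such that
\begin{equation}\label{eq:interp}
\nabla F(y_i+u_i)=u_i,\qquad F(y_i+u_i)=\phi_i+\tfrac12\nm{u_i}^2\quad\forall\,i\in\mathcal I.
\end{equation}
A \emph{multiplier} is a square matrix with nonpositive off-diagonal entries whose row sums and column sums are all positive.

\begin{lem}\label{lem:dual}
Let $y_i,u_i$ $(i\in\mathcal I)$ be linear forms and $\Phi$ a quadratic form in finitely many variables $\xi$, and let $c\in\R^{\mathcal I}$ be nonnegative. Extend the forms to tuples $\xi$ of vectors by using inner products. Suppose that $\Phi(\xi)>c^\top\phi$ whenever $\xi\ne0$ and the data are admissible. Then there is a multiplier $\Lambda$ such that $\Lambda^\top\one>c$ and $\Phi\ge u^\top\Lambda y$ for all scalar $\xi$.
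\end{lem}
\begin{proof}
The functions $c^\top\phi-\Phi$ and $I_{ij}$, with $j\in\mathcal I$ and $i\ne j$, are linear in $\phi$ and the Gram matrix $\Xi$ of $\xi$. At each point of the compact convex set
\[
\mathcal K=\{(\Xi,\phi):\Xi\succeq0,\ \phi\ge0,\ \operatorname{tr}\Xi+\one^\top\phi=1\}
\]
one of them is negative. For $\Xi\ne0$ this follows from the hypothesis, and for $\Xi=0$ it follows from $I_{*j}=-\phi_j$. Separating the image of $\mathcal K$ from the nonnegative orthant gives a nonnegative combination $\lambda_0(c^\top\phi-\Phi)+\sum\lambda_{ij}I_{ij}$ that is negative on $\mathcal K$. By compactness we may make all its weights positive, and then normalize $\lambda_0=1$.

Set $\Lambda_{jj}=\sum_{i\ne j}\lambda_{ij}$, where the sum includes $i=*$, and set $\Lambda_{ji}=-\lambda_{ij}$ for $i\neq j$. The row sums are $\lambda_{*j}>0$, and the combination equals $(c-\Lambda^\top\one)^\top\phi+u^\top\Lambda y-\Phi$. Taking first $\Xi=0$ and then $\phi=0$ completes the proof.
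\end{proof}

\subsection{Factorization of multipliers}
\begin{lem}\label{lem:fact}
A multiplier indexed by $0,\dots,N$ can be written as $\Lambda=(I-P)^\top D(I-Q)$, where $D=\operatorname{diag}(d_j)$ is positive and $P,Q$ are nonnegative and strictly lower triangular. Put
\[
p=(I-P)\one,\quad q=(I-Q)\one,\quad m_j=d_jp_j,\quad w_j=d_jq_j,\quad a_j=d_jp_jq_j,\quad W_k=\sum_{j\le k}a_j.
\]
Then $p_j,q_j\in(0,1]$ and $m_j\le W_j$, and $m_N$ is the last column sum of $\Lambda$. Moreover, the following hold for each $k$.
\begin{itemize}
\item[(a)] If $h\ge0$, then $\sum_{j\le k}w_j((I-P)h)_j\ge0$ and $\sum_{j\le k}m_j((I-Q)h)_j\ge m_kh_k$.
\item[(b)] $\sum_{i<k<j}m_jQ_{ji}\le W_k-m_k$.
\item[(c)] For a sequence $z$ of vectors,
\[
|z|_k^2:=\sum_{j\le k}d_j\dual{((I-P)z)_j,((I-Q)z)_j}
\]
is a fixed nonnegative combination of the numbers $\nm{z_i}^2$ and $\nm{z_i-z_j}^2$. Both $m_k\nm{z_k}^2$ and $d_k\nm{((I-P)z)_k}^2$ are at most $2|z|_k^2$.
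\end{itemize}
\end{lem}
\begin{proof}
Write $\Lambda=\left[\begin{smallmatrix}\Lambda'&-b\\-c^\top&d\end{smallmatrix}\right]$. Then $b,c\ge0$, $d>\one^\top b$ and $d>\one^\top c$. Take $d_N=d$, and let $b^\top/d$ and $c^\top/d$ form the last rows of $P$ and $Q$. The Schur complement $\Lambda'-bc^\top/d$ has nonpositive off-diagonal entries. Its row sums are at least $\Lambda'\one-b>0$, and likewise its column sums are positive. Induction gives the factorization and $p_j,q_j\in(0,1]$. It also shows that the product $\Lambda^{(k)}$ of the leading blocks of the three factors, with indices $0,\dots,k$, is a multiplier.

The $i$-th row sum and column sum of $\Lambda^{(k)}$ are
\[
r_i^{(k)}=w_i-\sum_{j\le k}w_jP_{ji},\qquad c_i^{(k)}=m_i-\sum_{j\le k}m_jQ_{ji}.
\]
They are positive, $c_k^{(k)}=m_k$, and $\sum_ic_i^{(k)}=W_k$. This proves (a) and $m_k\le W_k$. Since $c_i^{(N)}>0$, we have $\sum_{j>k}m_jQ_{ji}\le c_i^{(k)}$, and summing over $i<k$ proves (b). Finally,
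\[
2|z|_k^2=2\sum_{i,j}\Lambda^{(k)}_{ij}\dual{z_i,z_j}=\sum_{i\ne j}|\Lambda_{ij}^{(k)}|\,\nm{z_i-z_j}^2+\sum_i\big(r_i^{(k)}+c_i^{(k)}\big)\nm{z_i}^2.
\]
The right-hand side is at least $d_k\big(p_k\nm{z_k}^2+\sum_iP_{ki}\nm{z_k-z_i}^2\big)$. Jensen's inequality, applied to $((I-P)z)_k=p_kz_k+\sum_iP_{ki}(z_k-z_i)$, gives (c).
\end{proof}

\section{Methods with Variable Parameters}\label{sec:var}
We identify \eqref{eq:fsm} with a lower triangular matrix $B$ by setting $B_{kk}=1$. We assume $N\ge1$.
\begin{define}\label{def:loss}
Let $R(B)$ be the largest $R$ such that $2sR(F(x_N)-F^*)\le\nm{x_0-x^*}^2$ for all $F\in\mathcal F^1_{1/s}$ and all $x_0$. It does not depend on $s$. The loss of the method is $\eps=1-R(B)/\theta_N^2\ge0$.
\end{define}
The matrix of \eqref{eq:ogm} is
\begin{equation}\label{eq:Bbar}
\bar B_{kj}=\frac{\bar W_j+\bar w_j(\bar W_k-\bar W_j)}{\bar W_k}=\bar w_j\Big(1-\frac{\bar W_j+\bar W_{j-1}}{2\bar W_k}\Big)\in[0,\bar w_j],\quad j<k.
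\end{equation}
We shall use the bounds $(k+2)/2\le\theta_k\le k+1$ for $k<N$, and $\max\{2,N/\sqrt2\}\le\theta_N\le2N$.

In this section we assume $\eps<1/2$. We fix $R\in[\theta_N^2/2,R(B))$ and put
\[
\eps_R=1-R/\theta_N^2,\qquad E=\eps_RN.
\]
Up to a constant factor, $E$ measures the number of iterations that are lost in comparison with \eqref{eq:ogm}.

\subsection{A normal form}
\begin{lem}\label{lem:normal}
There is a multiplier $\Lambda$ with the following properties, in the notation of Lemma \ref{lem:fact}. We have $m_N>R$, and the lower triangular matrix $M=D(I-Q)B(I-P)^{-1}$, whose diagonal is $D$, satisfies
\begin{equation}\label{eq:normal}
M+M^\top=ww^\top+R\chi\chi^\top+S,\qquad S\succeq0,\quad\chi=(I-P)^{-\top}e_N.
\end{equation}
\end{lem}
\begin{proof}
Take $s=1$, and apply Lemma \ref{lem:dual} with
\[
\xi=(x_0,u_0,\dots,u_N),\quad y=x_0\one-Bu,\quad\Phi=\tfrac12x_0^2-\tfrac R2u_N^2,\quad c=Re_N.
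\]
By \eqref{eq:interp}, admissible data describe a run of the method with $x^*=0$. If $x_0=0$, then all gradients of this run vanish, so $\xi=0$. Otherwise $\Phi>R\phi_N$, because $R<R(B)$. The lemma therefore applies. Substituting $x_0=u^\top\Lambda\one$ in its conclusion gives
\[
2u^\top\Lambda Bu\ge(u^\top\Lambda\one)^2+Ru_N^2.
\]
The change of variables $\hat u=(I-P)u$ turns this into \eqref{eq:normal}.
\end{proof}

\begin{rem}
For \eqref{eq:ogm} and $R=\theta_N^2$, identity \eqref{eq:normal} holds with $P=0$, $S=0$ and $Q$ supported on the first subdiagonal. A general method can depart from this in three ways. It can take differences of gradients through $P$, average over older iterates through $Q$, and add further steps through $S$. The next lemma bounds the total size of each departure by $E$.
\end{rem}

\subsection{Analysis of the weights}
For $j<N$, let $\sigma_j=1-w_j^2/(2d_j)$, which lies in $[0,1]$ by \eqref{eq:normal}. Let $v=m_N-Rp_N\ge0$.
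\begin{lem}\label{lem:weights}
There is $J\subset\{0,\dots,N-1\}$ with $|J|\le CE$ such that the following hold for $0\le k\le N$ and $n=k+1$.
\begin{itemize}
\item[(a)] $W_k\le Cn^2$. If $k\notin J$, then $m_k\ge n^2/C$. If also $k<N$, then $n/C\le w_k\le Cn$.
\item[(b)] $\sum_{j<N}(1-p_j+\sigma_j)\le CE$ and $(1-p_N)v+p_N^2S_{NN}\le CN^2E$.
\item[(c)] $\sum_{j\le k}|a_j-\bar w_j|\le CnE$ and $\sum_{j\le k}\big(|m_j-\bar W_j|+W_j-m_j\big)\le Cn^2E$.
\end{itemize}
\end{lem}
\begin{proof}
For $j<N$, put
\[
\vartheta_j=\sqrt{W_j/2},\qquad\eta_j=\Big(p_j\,\frac{m_j}{W_j}\,(1-\sigma_j)\Big)^{1/2}\in[0,1],
\]
and let $\vartheta_{-1}=0$. Since $a_j^2=p_j^2w_j^2=2\eta_j^2W_j$, we have $a_j=2\eta_j\vartheta_j$. Hence $\vartheta_j^2-\vartheta_{j-1}^2=\eta_j\vartheta_j$, that is, $\vartheta_j=\eta_j/2+(\eta_j^2/4+\vartheta_{j-1}^2)^{1/2}$. With $\Psi(t)=1/2+(1/4+t^2)^{1/2}$, it follows that
\begin{equation}\label{eq:step}
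\tfrac12(1-\eta_j)\le\Psi(\vartheta_{j-1})-\vartheta_j\le1-\eta_j.
\end{equation}
The map $\Psi$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $\theta_j=\Psi(\theta_{j-1})$. Therefore
\begin{equation}\label{eq:lag}
0\le\theta_j-\vartheta_j\le\sum_{i<N}(1-\eta_i),\quad j<N.
\end{equation}

Next consider the last index, and abbreviate $\theta=\theta_N$. The last diagonal entry of \eqref{eq:normal} gives $a_N^2=2m_Np_N-Rp_N^2-p_N^2S_{NN}$. Also, by \eqref{eq:lag},
\begin{equation}\label{eq:chain}
R<m_N\le W_N=W_{N-1}+a_N\le\theta^2-\theta+a_N.
\end{equation}
Since $2m_N-R-Rp_N\ge v$, these two relations yield
\begin{equation}\label{eq:last}
0\le(1-p_N)v+p_N^2S_{NN}\le2m_N-R-a_N^2\le(\theta-1)^2-(a_N-1)^2+\eps_R\theta^2.
\end{equation}
From \eqref{eq:chain}, \eqref{eq:last} and $\theta\ge2$ we obtain
\begin{equation}\label{eq:aN}
\theta-\eps_R\theta^2\le a_N\le\theta+\eps_R\theta,\qquad\theta^2-\eps_R\theta^2\le m_N\le W_N\le\theta^2+\eps_R\theta.
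\end{equation}
The right-hand side of \eqref{eq:last} is at most $2(\theta-1)(\theta-a_N)+\eps_R\theta^2\le2\eps_R\theta^3$. This proves the second half of (b). Moreover, $W_{N-1}\ge\bar W_{N-1}-\eps_R(\theta^2+\theta)$, so $\theta_{N-1}-\vartheta_{N-1}\le CE$.

We now show that a loss at one index cannot be recovered later. For $t\ge1/2$, the iterates of $\Psi$ satisfy $\Psi^i(t)\ge(i+1)/2$. As $\Psi'(t)=(1+1/(4t^2))^{-1/2}$, every iterate of $\Psi$ has derivative at least $\prod_{i\ge1}(1+i^{-2})^{-1/2}>1/2$ on $[1/2,\infty)$. Using $\Psi\ge1$ and \eqref{eq:step}, we get
\[
\theta_{N-1}-\vartheta_{N-1}=\sum_{j<N}\Big[\Psi^{N-1-j}\big(\Psi(\vartheta_{j-1})\big)-\Psi^{N-1-j}(\vartheta_j)\Big]\ge\frac14\sum_{j<N}(1-\eta_j).
\]
Consequently,
\begin{equation}\label{eq:sum}
\sum_{j<N}(1-\eta_j)\le CE,\qquad0\le\theta_j-\vartheta_j\le CE\quad(j<N).
\end{equation}

Each of $1-p_j$, $1-m_j/W_j$ and $\sigma_j$ is at most $2(1-\eta_j)$. This proves the first half of (b). It also proves (c), by $a_j=2\eta_j\vartheta_j$, $W_j=2\vartheta_j^2$, \eqref{eq:aN} and \eqref{eq:sum}. Define
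\[
J=\{j<N:\eta_j^2<1/2\ \text{ or }\ \vartheta_j<\theta_j/2\}.
\]
By \eqref{eq:sum}, at most $CE$ indices satisfy the first condition, and the second forces $j+2\le CE$. Thus $|J|\le CE$. If $k<N$ and $k\notin J$, then $m_k\ge W_k/2\ge\theta_k^2/4$ and $\theta_k/2\le a_k\le w_k\le2a_k\le4\theta_k$. Together with \eqref{eq:lag} and \eqref{eq:aN}, this proves (a).
\end{proof}

\subsection{Analysis of the iterates}
We now run the method on an arbitrary $F$ with $\ell$-Lipschitz gradient, where $\ell s\le1/4$. After translating and replacing $F$ by $sF$, we may assume $x_0=0$, $s=1$ and $\ell\le1/4$. Put
\[
g_j=\nabla F(x_j),\quad y_j=x_j-g_j,\quad\hat g=(I-P)g,\quad\Gamma=e^{24\ell N^2}\nm{g_0}.
\]
Since $y=-Bg$, the method takes the form
\begin{equation}\label{eq:run}
D(I-Q)y=-M\hat g.
\end{equation}
Let $\tilde g_j=g_j$ for $j\notin J$, and $\tilde g_j=0$ for $j\in J$. At an index in $J$, both $g_j$ and $d_j$ may be arbitrarily large. The next two lemmas show that such an index nevertheless has no more influence than an ordinary one.

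\begin{lem}\label{lem:apriori}
For every $j$, we have $\sqrt{d_j}\nm{\hat g_j}+\sqrt{m_j}\nm{g_j}\le C(j+1)\Gamma$. In particular, $\nm{\tilde g_j}\le C\Gamma$.
\end{lem}
\begin{proof}
Since $M+M^\top\succeq0$, we have $|M_{ji}|\le2\sqrt{d_id_j}$ for $i<j$. Hence \eqref{eq:run} and Lemma \ref{lem:fact}(c) give
\[
|y|_k^2=-\sum_{j\le k}\dual{((I-P)y)_j,(M\hat g)_j}\le\sum_{j\le k}|y|_j\Big(2|g|_j+4\sum_{i<j}|g|_i\Big).
\]
The right-hand side is nondecreasing in $k$, so $\max_{j\le k}|y|_j\le2|g|_k+(4k+2)\sum_{i<k}|g|_i$.

By Lemma \ref{lem:fact}(c), $|\cdot|_k$ is a seminorm and $|g-g_0\one|_k\le\ell|x|_k$. Since $|g_0\one|_k=\sqrt{W_k}\nm{g_0}$ and $x=y+g$, we obtain
\[
|g|_k\le\sqrt{W_k}\nm{g_0}+3\ell|g|_k+6\ell N\sum_{i<k}|g|_i.
\]
As $\ell\le1/4$, Gronwall's inequality yields $|g|_k\le4\sqrt{W_k}\,\Gamma$. Lemmas \ref{lem:fact}(c) and \ref{lem:weights}(a) finish the proof.
\end{proof}

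\begin{lem}\label{lem:input}
Let $c_j=m_j\hat g_j$ for $j<N$, and let $c_N=m_Ng_N-v(Pg)_N$. With $n=k+1$,
\begin{align}
\sum_{j\le k}\nm{w_j\hat g_j-\bar w_j\tilde g_j}&\le CnE\Gamma,\quad k<N,\label{eq:in1}\\
\sum_{j\le k}\nm{c_j-\bar W_j\tilde g_j}&\le Cn^2E\Gamma,\quad k\le N.\label{eq:in2}
\end{align}
\end{lem}
\begin{proof}
First let $k<N$, and restrict all sums to $j\le k$. Since $w_j\le\sqrt{2d_j}$ and $m_j\le\sqrt{W_jd_j}$, Lemma \ref{lem:apriori} gives
\begin{equation}\label{eq:bad}
\sum_{j\in J}w_j\nm{\hat g_j}\le CnE\Gamma,\qquad\sum_{j\in J}m_j\nm{\hat g_j}\le Cn^2E\Gamma.
\end{equation}
Define $h\ge0$ recursively by $h_j=0$ for $j\notin J$ and $h_j=\nm{\hat g_j}+(Ph)_j$ for $j\in J$. We have $g_j=\hat g_j+(Pg)_j$, and the row sums of $P$ are at most one. Induction therefore gives $\nm{g_j}\le h_j+\max_i\nm{\tilde g_i}$. Lemma \ref{lem:fact}(a) gives $\sum_{j\notin J}w_j(Ph)_j\le\sum_{j\in J}w_j\nm{\hat g_j}$. Thus, by Lemma \ref{lem:weights},
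\begin{equation}\label{eq:Pg}
\sum_{j\notin J}w_j\nm{(Pg)_j}\le C\Gamma\sum_{j\notin J}w_j(1-p_j)+\sum_{j\in J}w_j\nm{\hat g_j}\le CnE\Gamma.
\end{equation}
For $j\notin J$ we have $m_j\le Cnw_j$ and
\[
\begin{aligned}
w_j\hat g_j-\bar w_jg_j&=\big[w_j(1-p_j)+a_j-\bar w_j\big]g_j-w_j(Pg)_j,\\
c_j-\bar W_jg_j&=(m_j-\bar W_j)g_j-m_j(Pg)_j.
\end{aligned}
\]
Both claims for $k<N$ follow from \eqref{eq:bad}, \eqref{eq:Pg} and Lemma \ref{lem:weights}.

For $k=N$, it remains to show that $v\nm{(Pg)_N}\le CN^2E\Gamma$. If $J$ is empty, then $\nm{(Pg)_N}\le C(1-p_N)\Gamma$, and Lemma \ref{lem:weights}(b) applies. Otherwise $1\le CE$, and it suffices to note that $v\nm{(Pg)_N}\le m_N(\nm{g_N}+\nm{\hat g_N})\le CN^2\Gamma$.
\end{proof}

\begin{thm}\label{thm:main}
For every $N$ and every method \eqref{eq:fsm} with loss $\eps<1/2$, there is a set $J\subset\{0,\dots,N-1\}$, depending only on the method, with $|J|\le C\eps N$ and the following property. Let $\nabla F$ be $\ell$-Lipschitz and let $\ell s\le1/4$. Then the iterates $x_k$ of the method and the iterates $\bar x_k$ of \eqref{eq:ogm}, started at the same point, satisfy
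\begin{equation}\label{eq:main}
\nm{x_k-\bar x_k}\le Ce^{C\ell sN^2}\,\eps\,sN(k+1)\nm{\nabla F(x_0)}\quad\forall\,k\in\{0,\dots,N\}\setminus J.
\end{equation}
\end{thm}
\begin{proof}
Keep the normalization above. Fix $k$ and let $n=k+1$. Put $\tilde y=-\bar B\tilde g$ and $\tilde y_{-1}=0$. By \eqref{eq:Bbar},
\begin{equation}\label{eq:ref}
\bar W_j(\tilde y_j-\tilde y_{j-1}+\tilde g_j)+\bar w_j\Big(\tilde y_{j-1}+\sum_{i<j}\bar w_i\tilde g_i\Big)=0.
\end{equation}
Equations \eqref{eq:Bbar} and \eqref{eq:ref} give $\nm{\tilde y_j}\le C(j+1)^2\Gamma$ and $\nm{\tilde y_j-\tilde y_{j-1}}\le C(j+1)\Gamma$.

For $i<j$, let $T_{ji}=S_{ji}+R\chi_j\chi_i$ if $j<N$, and let $T_{Ni}=S_{Ni}$. Both $S$ and $S+R\chi\chi^\top$ are positive semidefinite, so
\begin{equation}\label{eq:T}
|T_{ji}|\le2\sqrt{\sigma_i\sigma_jd_id_j}\quad(j<N),\qquad|T_{Ni}|\le\sqrt{2\sigma_id_iS_{NN}}.
\end{equation}
Since $\chi_N=1$ and $\chi^\top\hat g=g_N$, we have $\sum_{i<N}\chi_i\hat g_i=(Pg)_N$. Multiplying row $j$ of \eqref{eq:run} by $p_j$ therefore gives
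\[
-m_j((I-Q)y)_j=c_j+a_j\sum_{i<j}w_i\hat g_i+p_j\sum_{i<j}T_{ji}\hat g_i.
\]
On the other hand, since $m_jq_j=a_j$,
\[
m_j((I-Q)\tilde y)_j=m_j(\tilde y_j-\tilde y_{j-1})+a_j\tilde y_{j-1}+m_j\sum_{i<j}Q_{ji}(\tilde y_{j-1}-\tilde y_i).
\]
Add these two identities and subtract \eqref{eq:ref}. The residual $r_j=m_j((I-Q)(\tilde y-y))_j$ becomes
\[
\begin{aligned}
r_j={}&(c_j-\bar W_j\tilde g_j)+a_j\sum_{i<j}(w_i\hat g_i-\bar w_i\tilde g_i)\\
&+(a_j-\bar w_j)\Big(\tilde y_{j-1}+\sum_{i<j}\bar w_i\tilde g_i\Big)+(m_j-\bar W_j)(\tilde y_j-\tilde y_{j-1})\\
&+m_j\sum_{i<j}Q_{ji}(\tilde y_{j-1}-\tilde y_i)+p_j\sum_{i<j}T_{ji}\hat g_i.
\end{aligned}
\]

We claim that $\sum_{j\le k}\nm{r_j}\le Cn^3E\Gamma$. For the first line, this follows from Lemma \ref{lem:input} and $\sum_{j\le k}a_j\le Cn^2$. For the second line, it follows from Lemma \ref{lem:weights}(c). By Lemma \ref{lem:fact}(b), the term with $Q$ contributes at most
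\[
Cn\Gamma\sum_{i<j\le k}m_jQ_{ji}(j-1-i)=Cn\Gamma\sum_{l<k}\ \sum_{i<l<j\le k}m_jQ_{ji}\le Cn\Gamma\sum_{l<k}(W_l-m_l)\le Cn^3E\Gamma.
\]
For the term with $T$, use \eqref{eq:T}, Lemma \ref{lem:apriori}, Lemma \ref{lem:weights}(b) and $p_j\sqrt{d_j}\le\sqrt{m_j}\le Cn$. The rows $j<N$ contribute at most
\[
Cn^2\Gamma\Big(\sum_{j\le k,\ j<N}\sqrt{\sigma_j}\Big)^2\le Cn^3E\Gamma.
\]
The row $j=N$ occurs only when $k=N$, and it contributes at most $CN\sqrt E\cdot N\Gamma\sqrt{NE}$. This proves the claim.

Apply Lemma \ref{lem:fact}(a) to $h_j=\nm{y_j-\tilde y_j}$. Since $m_j((I-Q)h)_j\le\nm{r_j}$, we get $m_kh_k\le Cn^3E\Gamma$. For $k\notin J$, it follows that $\nm{y_k-\tilde y_k}\le CnE\Gamma$. For such $k$ we also have
\[
x_k-\bar x_k=y_k-\tilde y_k-\sum_{j<k}\bar B_{kj}\big(\tilde g_j-\nabla F(\bar x_j)\big).
\]
Here $0\le\bar B_{kj}\le2k$, which by Gronwall's inequality also gives $\nm{\nabla F(\bar x_j)}\le\Gamma$. Hence
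\[
\nm{x_k-\bar x_k}\le CnE\Gamma+2k|J|\Gamma+2\ell N\sum_{j<k,\ j\notin J}\nm{x_j-\bar x_j},\quad k\notin J.
\]
Another application of Gronwall's inequality proves the theorem with $\eps_R$ in place of $\eps$. Finally, let $R\uparrow R(B)$ along a sequence on which the finite set $J$ is constant.
\end{proof}

\section{Methods with Constant Parameters}\label{sec:const}
We turn to \eqref{eq:ms}. In this section $q=\mu s\le1/4$, $\alpha(\zeta)=\sum\alpha_i\zeta^i$ and $\beta(\zeta)=\sum\beta_i\zeta^i$. The memory $m$ and all coefficients may depend on $\mu$ and $s$ in any way.

\begin{define}\label{def:rate}
The rate $\rho_*$ of \eqref{eq:ms} is the infimum of those $\rho>0$ for which there is $C_0$ with
\[
\nm{x_k-x^*}\le C_0\rho^k\max_{-m\le i<0}\nm{x_i-x^*}
\]
for all $k\ge0$, all $F\in\mathcal S^1_{\mu,1/s}$ and all starting points. If $\rho_*<1$, the loss is $\eps=1-(1-\rho_*)^2/q$.
\end{define}
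No bound on $C_0$ is assumed. A run \emph{from rest} starts at $x_0$ and uses the point $x_0$ and the gradient $0$ for all negative indices. Put
\[
B(\zeta)=\frac{\alpha(\zeta)+\beta(\zeta)}{\alpha(\zeta)+q\beta(\zeta)},\qquad G(x)=\nabla F(x)-\mu(x-x_0).
\]
Since $\beta/(\alpha+q\beta)=(B-1)/(1-q)$, a run from rest satisfies
\begin{equation}\label{eq:conv}
x_k=x_0-\frac s{1-q}\sum_{j<k}B_{k-j}G(x_j).
\end{equation}
For \eqref{eq:tm}, direct substitution gives
\begin{equation}\label{eq:BTM}
\bar B(\zeta)=\frac{1+\bar\rho\zeta}{1-\bar\rho\zeta}\cdot\frac1{1-\bar\rho^2\zeta},\qquad\bar B_n=\frac{2\bar\rho^{\,n}-(1+\bar\rho)\bar\rho^{\,2n}}{1-\bar\rho}.
\end{equation}

\subsection{A normal form}
We use the Wiener--Hopf factorization of a killed random walk into its ladder heights \cite[Section XVIII.3]{Feller}, in the following form. If $f$ is a Laurent polynomial with nonnegative coefficients and $f(1)<1$, then
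\[
1-f(\zeta)=(1-Q(\zeta))(1-Q_-(1/\zeta)),
\]
where $Q,Q_-$ are polynomials with nonnegative coefficients, $Q(0)=0$, $Q(1)<1$ and $Q_-(1)<1$.

\begin{lem}\label{lem:wh}
For each $\rho\in(\rho_*,1)$, we can write $B=(1-P)UH$ with the following properties.
\begin{itemize}
\item[(a)] $P$ is a polynomial with nonnegative coefficients, $P(0)=0$ and $P(1)<1$.
\item[(b)] $U_n\ge0$ and $U(\zeta)T(\zeta)=(1-\rho^2\zeta)^{-1}$, where $1=T_0\ge T_1\ge\cdots\ge0$.
\item[(c)] $H_0=1$ and $H_n=2\rho^n\int\cos(n\omega)\dd\nu(\omega)$ for $n\ge1$, where $\nu$ is a probability measure on $[0,\pi]$.
\end{itemize}
Moreover,
\begin{equation}\label{eq:three}
\frac{(1-\rho)^2}q=\frac{\eta\,(1-P(1))}{T(1)},\qquad\eta:=\int\frac{\dd\nu(\omega)}{1+Z(\omega)},\quad Z(\omega):=\frac{4\rho\sin^2(\omega/2)}{(1-\rho)^2}.
\end{equation}
\end{lem}
\begin{proof}
Take $s=1$ and $x^*=0$, and put $r=\rho^{-2}$. The runs on $F(x)=q\nm x^2/2$ show that $\alpha+q\beta$ has no zero in $|\zeta|\le1/\rho$. Hence $B$ is analytic there, with $B(0)=1$ and $B(1)=1/q$.

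In the variables $u_k=\nabla F(x_k)-qx_k$ and $y_k=x_k-\nabla F(x_k)$, the recursion reads
\begin{equation}\label{eq:yu}
\sum_{i=0}^m\big[(\alpha_i+q\beta_i)y_{k-i}+(\alpha_i+\beta_i)u_{k-i}\big]=0,\qquad x_k=\frac{y_k+u_k}{1-q},
\end{equation}
where $\beta_0=0$. Conversely, admissible data satisfying \eqref{eq:yu} come from a run on some $F\in\mathcal S^1_{q,1}$. Indeed, if $F_0$ interpolates the rescaled vectors $(y_k,u_k)/(1-q)$ as in \eqref{eq:interp}, we may take $F=(1-q)F_0+q\nm\cdot^2/2$.

Let $V_k=\sum_{i=1}^m\nm{x_{k-i}}^2$. As $\rho>\rho_*$, there is $N$ such that $r^NV_N\le V_0/2$ for all runs. A run with $V_0=0$ vanishes identically. We may therefore apply Lemma \ref{lem:dual} with $c=0$, $\Phi=V_0-r^NV_N$ and the free variables $y_{-m},\dots,y_{-1},u_{-m},\dots,u_{N-1}$.

For $|\zeta|=1/\rho$, the sequences $u_k=\zeta^{-k}$ and $y_k=-B(\zeta)\zeta^{-k}$ solve \eqref{eq:yu} and satisfy $V_0=r^NV_N$. Add the conclusions of the lemma for their real and imaginary parts. Since $\bar\zeta=r/\zeta$, we obtain
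\begin{equation}\label{eq:pos}
\operatorname{Re}\big[\lambda(\zeta)B(\zeta)\big]\ge0\quad\text{for }|\zeta|=1/\rho,\qquad\lambda(\zeta):=\sum_{i,j}\Lambda_{ij}r^{-i}\zeta^{i-j}.
\end{equation}
The nonconstant coefficients of $\lambda$ are nonpositive. The row sums of $\Lambda$ give $\lambda(1)>0$, and the column sums give $\lambda(r)>0$. Since $\lambda(e^t)$ is concave, $\lambda$ is positive on $[1,r]$. The Wiener--Hopf factorization can thus be written as
\[
\lambda(\zeta)=d\,(1-P(r/\zeta))(1-Q(\zeta)),\qquad d>0,\quad P(0)=Q(0)=0,
\]
where $P$ and $Q$ have nonnegative coefficients. Both factors are positive at $\zeta=1$ and do not vanish on $[1,r]$. Hence $P(r)<1$ and $Q(r)<1$.

The function $H=B(1-Q)/(1-P)$ is analytic in $|\zeta|\le1/\rho$, has real coefficients, and satisfies $H(0)=1$. On the boundary circle, $\lambda B=d|1-P|^2H$. So $\operatorname{Re}H\ge0$ by \eqref{eq:pos}, and Herglotz's theorem gives (c). Part (b) holds with
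\[
U=\frac1{1-Q},\qquad T=\frac{1-Q}{1-\rho^2\zeta},\qquad T_n=\rho^{2n}\Big(1-\sum_{i\le n}Q_ir^i\Big).
\]
Finally, the Poisson kernel gives $H(1)=\eta(1+\rho)/(1-\rho)$, and \eqref{eq:three} is the identity $B(1)=1/q$.
\end{proof}

Each of $\eta$, $1-P(1)$ and $1/T(1)$ is at most one, which recovers the bound $\rho_*\ge\bar\rho$. Comparing coefficients also gives
\begin{equation}\label{eq:coef}
0\le U_n\le\rho^{2n},\qquad\rho^{2n}-U_n\le T(1)-1,\qquad|H_n|\le2,\qquad|B_n|\le4(n+1).
\end{equation}

\subsection{Analysis of accelerated methods}
\begin{thm}\label{thm:limit}
Fix $\mu>0$. Consider a sequence of step sizes $s\to0$ and methods \eqref{eq:ms} with $(1-\rho_*)/\sqrt{\mu s}\to\gamma>0$. Then there are a subsequence and a locally Lipschitz kernel $K$ on $[0,\infty)$ such that
\[
K(0)=0,\qquad c:=\lim_{t\downarrow0}K(t)/t\in[2\gamma^2,2],
\]
and such that the following holds. For every $F$ with Lipschitz gradient and every $x_0$, the runs from rest satisfy $x_{\lfloor t/\sqrt s\rfloor}\to X(t)$ locally uniformly, where
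\begin{equation}\label{eq:volt}
X(t)=x_0-\int_0^tK(t-u)\big[\nabla F(X(u))-\mu(X(u)-x_0)\big]\dd u.
\end{equation}
In particular, $X'$ is locally Lipschitz and $X(t)=x_0-\frac c2t^2\nabla F(x_0)+o(t^2)$.
\end{thm}
\begin{proof}
Let $h=\sqrt s$ and $a=\gamma\sqrt\mu$. Apply Lemma \ref{lem:wh} with $\rho$ chosen so that $(1-\rho)/h\to a$. Consider the measures on $[0,\infty)$ that place at the points $nh$ the masses
\[
P_n,\qquad T_n,\qquad hU_n,\qquad hH_n,\qquad h^2B_n,
\]
respectively. By \eqref{eq:three} and \eqref{eq:coef}, their total variations are bounded on bounded sets, uniformly in $s$. Along a subsequence they converge vaguely to measures $\mathsf P,\mathsf T,\mathsf U,\mathsf H,\mathsf K$. We may also assume that $\eta$, $P(1)$ and $T(1)$ converge, and that the images $\nu_s$ of $\nu$ under $\omega\mapsto\omega/h$ converge vaguely to a measure $\nu_\infty$ of mass $\kappa\le1$. Convolution on the half-line commutes with these limits. Writing $\delta_0$ for the unit mass at zero, we get
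\begin{equation}\label{eq:limits}
\mathsf K=(\delta_0-\mathsf P)*\mathsf U*\mathsf H,\qquad\mathsf U*\mathsf T=e^{-2at}\dd t.
\end{equation}

To identify $\mathsf H$, let $\xi\ge0$ and $\varrho=\rho e^{-\xi h}$. Then
\[
hH(e^{-\xi h})=\int\frac{h(1-\varrho^2)\dd\nu_s(\omega)}{(1-\varrho)^2+4\varrho\sin^2(\omega h/2)}\longrightarrow\int\frac{2(a+\xi)\dd\nu_\infty(\omega)}{(a+\xi)^2+\omega^2},
\]
because the integrands converge locally uniformly and are $O(\omega^{-2})$ on $(0,\pi/h]$. By uniqueness of Laplace transforms, $\mathsf H$ has the continuous density $2e^{-at}\int\cos(\omega t)\dd\nu_\infty(\omega)$. The case $\xi=0$ shows that $\lim\eta\le\kappa$.

Monotonicity gives $T_n\le T(1)/(n+1)$, so $\mathsf T$ is absolutely continuous on $(0,\infty)$. Thus $\mathsf T$ is the sum of $b\delta_0$ and an integrable function, where $1\le b\le\lim T(1)$. By the existence of Volterra resolvents \cite[Chapter 2]{GLS}, it has a convolution inverse that is the sum of $b^{-1}\delta_0$ and a locally integrable function.

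It now follows from \eqref{eq:limits} that $\mathsf K$ has the density $K=\mathsf S*K_0$. Here $\mathsf S$ is a locally finite signed measure with $\mathsf S\{0\}=(1-\mathsf P\{0\})/b$, and $K_0=e^{-2at}*\mathsf H$ is a $C^1$ function with $K_0(0)=0$ and $K_0'(0)=2\kappa$. Hence $K$ is locally Lipschitz, $K(0)=0$, and
\[
c=\frac{2\kappa(1-\mathsf P\{0\})}b.
\]
Clearly $c\le2$. Since $\mathsf P\{0\}\le\lim P(1)$, identity \eqref{eq:three} gives $c\ge2\gamma^2$.

It remains to pass to the limit in the iterates. By \eqref{eq:conv},
\[
x_{k+1}-x_k=-\frac{h^2}{1-q}\Big[B_{k+1}G(x_0)+\sum_{j<k}B_{k-j}\big(G(x_{j+1})-G(x_j)\big)\Big].
\]
On bounded time intervals $h^2B_n=O(h)$, so Gronwall's inequality gives $x_{k+1}-x_k=O(h)$. The piecewise linear interpolants are therefore uniformly Lipschitz on such intervals. By \eqref{eq:conv} and the vague convergence to $\mathsf K$, each of their limit points solves \eqref{eq:volt}. That equation has a unique solution, which proves convergence. The last assertions follow from \eqref{eq:volt} and $X'(t)=-\int_0^tK'(u)G(X(t-u))\dd u$.
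\end{proof}

\begin{rem}
A gradient flow corresponds to a kernel with $K(0)>0$, and a linear differential operator of order at least three driven by $\nabla F$ corresponds to $K'(0)=0$. Both are excluded. The bound $c\ge2\gamma^2$ is attained for every $\gamma\in(0,1]$ by \eqref{eq:tm} tuned for the step size $\gamma^2s$, whose limit is $X''+3\gamma\sqrt\mu X'+2\gamma^2\nabla F(X)=0$.
\end{rem}

\subsection{Analysis of nearly optimal methods}
\begin{thm}\label{thm:tm}
Every method \eqref{eq:ms} with loss $\eps<1/2$ satisfies $|B_n-\bar B_n|\le C\eps n$ for all $n$. If $\nabla F$ is $\ell$-Lipschitz, then the runs from rest $x_k$ of the method and $\bar x_k$ of \eqref{eq:tm} satisfy
\[
\nm{x_k-\bar x_k}\le Ce^{C(\ell+\mu)sk^2}\,\eps\,sk^2\nm{\nabla F(x_0)}\quad\forall\,k\ge0.
\]
\end{thm}
\begin{proof}
Take $\rho\in(\rho_*,1)$ with $\eps_\rho:=1-(1-\rho)^2/q\le1/2$. By \eqref{eq:three},
\[
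P(1)\le\eps_\rho,\qquad T(1)-1\le2\eps_\rho,\qquad\int\frac Z{1+Z}\dd\nu\le\eps_\rho.
\]
The inequality of arithmetic and geometric means gives $n\rho^{(n-1)/2}\le1/(1-\rho)$. Since $1-\cos n\omega\le2n^2\sin^2(\omega/2)$, it follows that
\[
\rho^n(1-\cos n\omega)\le\min\{2,Z/2\}\le\frac52\cdot\frac Z{1+Z}.
\]
Thus $|H_n-2\rho^n|\le5\eps_\rho$ for $n\ge1$. By \eqref{eq:coef}, $|U_n-\rho^{2n}|\le2\eps_\rho$. Furthermore,
\[
0\le\rho^n-\bar\rho^{\,n}\le n\rho^{n-1}(\rho-\bar\rho)\le\frac{\rho-\bar\rho}{1-\rho}=(1-\eps_\rho)^{-1/2}-1\le\eps_\rho.
\]
So the coefficients of $H$ and $U$ differ by at most $C\eps_\rho$ from those of the two factors in \eqref{eq:BTM}, and all these coefficients are bounded by $2$. Multiplying out $B=(1-P)UH$ and letting $\rho\downarrow\rho_*$ proves the first claim.

By \eqref{eq:conv} and Gronwall's inequality, $\nm{G(\bar x_j)}\le e^{C(\ell+\mu)sk^2}\nm{\nabla F(x_0)}$ for $j\le k$. Subtracting the two instances of \eqref{eq:conv} gives
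\[
\nm{x_i-\bar x_i}\le Csk\sum_{j<i}\big[\eps\nm{G(\bar x_j)}+(\ell+\mu)\nm{x_j-\bar x_j}\big],\quad i\le k.
\]
A second application of Gronwall's inequality completes the proof.
\end{proof}

\section{The Resolution ODEs of Nearly Optimal Methods}\label{sec:ode}
We now pass from the two reference methods to their equations. Both \eqref{eq:ode-c} and \eqref{eq:ode-sc} are taken with $X(0)=x_0$ and $X'(0)=0$.

\begin{thm}\label{thm:ode}
Let $\nabla F$ and $\nabla^2F$ be Lipschitz, and fix $x_0$, $T>0$ and $\mu>0$. There are $C_1,s_0>0$, depending only on these data, such that the following hold for $s\le s_0$.
\begin{itemize}
\item[(a)] Let $X$ solve \eqref{eq:ode-c}, and let $t_k=\sqrt{2s\bar W_k}$. Every method \eqref{eq:fsm} with $N\sqrt s\le T$ and loss $\eps<1/2$ satisfies
\[
\nm{x_k-X(t_k)}\le C_1(\eps+s)
\]
for $k=N$ and for all but $C\eps N$ of the other indices.
\item[(b)] Let $X$ solve \eqref{eq:ode-sc}, and let $t_k=-(k+1)\mu^{-1/2}\log(1-\sqrt{\mu s})$. Every method \eqref{eq:ms} with loss $\eps<1/2$, run from rest, satisfies the same bound for all $k\le T/\sqrt s$.
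\end{itemize}
\end{thm}
\begin{proof}
By Theorems \ref{thm:main} and \ref{thm:tm}, it suffices to prove $\bar x_k-X(t_k)=O(s)$. Let $h=\sqrt s$ and $t_{-1}=0$. In the two cases, respectively, put
\[
\begin{aligned}
K(t,u)&=u(1-u^2/t^2),&G(x)&=\nabla F(x),\\
K(t,u)&=\frac2{\sqrt\mu}\big(e^{-\sqrt\mu(t-u)}-e^{-2\sqrt\mu(t-u)}\big),\qquad&G(x)&=\nabla F(x)-\mu(x-x_0).
\end{aligned}
\]
Integration shows that $A_{kj}:=\int_{t_{j-1}}^{t_j}K(t_k,u)\dd u$ equals $s\bar B_{kj}$ from \eqref{eq:Bbar} in the first case, and $s\bar B_{k-j}$ from \eqref{eq:BTM} in the second. Hence
\begin{equation}\label{eq:quad}
\bar x_k=x_0-\sum_{j<k}A_{kj}G(\bar x_j)+O(s).
\end{equation}

Both ODEs have unique global solutions, with $X$, $X'$ and $X''$ bounded on bounded intervals uniformly in $s\le1$. For the singular equation \eqref{eq:ode-c}, this follows from the equivalent form
\[
X'(t)=-\int_0^t(u/t)^3\big[2\nabla F(X)+h\nabla^2F(X)X'\big]\dd u,
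\]
which has a bounded kernel and gives $X'(t)=O(t)$. Thus $g=G\circ X$ has a Lipschitz derivative on bounded intervals. In both cases, variation of constants gives
\[
X(t)=x_0-\int_0^tK(t,u)\Big[g(u)+\frac h2g'(u)\Big]\dd u.
\]

Let $\Delta_j=t_j-t_{j-1}=O(h)$. The kernel is uniformly Lipschitz in $u$ and vanishes at $u=t$. So, for $t=t_k$, the interval $[t_{k-1},t_k]$ contributes $O(s)$. On $[t_{j-1},t_j]$ with $j<k$, the bracket equals $g(t_j)+(u-t_j+h/2)g'(t_j)+O(s)$, and
\[
\int_{t_{j-1}}^{t_j}K(t_k,u)\Big(u-t_j+\frac h2\Big)\dd u=\frac12K(t_k,t_j)\Delta_j(h-\Delta_j)+O(h^3).
\]
This is $O(h^3)$. Indeed, in case (a) we have $|K(t_k,t_j)|\le2h\theta_j$ and $|\Delta_j-h|\le h/\theta_j$, while in case (b) we have $\Delta_j-h=O(s)$. Summing over $j$ shows that the sequence $X(t_k)$ also satisfies \eqref{eq:quad}. Since $A_{kj}=O(h)$, Gronwall's inequality finishes the proof.
\end{proof}

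\begin{coro}\label{coro:order}
In either setting of Theorem \ref{thm:ode}, consider a family of methods with losses $\eps(s)$ as $s\to0$.
\begin{itemize}
\item[(a)] If $\eps(s)\to0$, then $x_k-X_0(k\sqrt s)\to0$ uniformly, where $X_0$ starts from rest at $x_0$ and solves, respectively,
\[
X_0''+\frac3tX_0'+2\nabla F(X_0)=0\qquad\text{or}\qquad X_0''+3\sqrt\mu X_0'+2\nabla F(X_0)=0.
\]
In the first case, $o(N)$ indices other than $N$ are excluded.
\item[(b)] If $\eps(s)=o(\sqrt s)$, then all iterates follow \eqref{eq:ode-c} or \eqref{eq:ode-sc}, at the times $t_k$, with error $o(\sqrt s)$.
\item[(c)] If $\eps(s)=o((\sqrt s)^r)$ with $r\ge1$, then $\max_k\nm{x_k-\bar x_k}=o((\sqrt s)^r)$. Thus a continuous model approximates the family with error $o((\sqrt s)^r)$ if and only if it does so for \eqref{eq:ogm} or \eqref{eq:tm}, respectively.
\end{itemize}
\end{coro}
\begin{proof}
For (a), we have $X-X_0=O(\sqrt s)$ by Gronwall's inequality, and $t_k-k\sqrt s=O(\sqrt s\log(1/s))$ by the estimates on $\Delta_j$. For (b) and (c), the bound $|J|\le C\eps T/\sqrt s$ shows that $J$ is eventually empty. Now apply Theorems \ref{thm:main}, \ref{thm:tm} and \ref{thm:ode}.
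\end{proof}

\begin{rem}
The friction $3/t$ in \eqref{eq:sbc} is therefore shared by all asymptotically optimal fixed-step methods. At the next order, the ratio of the Hessian coefficient to the gradient coefficient is, to leading order, $0$ for HB and $\sqrt s$ for NAG \cite{Shi,WL}. The value selected by optimality is $\sqrt s/2$. This agrees with the half-step threshold found for two-step methods in \cite{PT}.
\end{rem}

\begin{rem}\label{rem:sharp}
Both orders in Theorem \ref{thm:main} are sharp. First, run \eqref{eq:ogm} with the step size $(1-\eps_0)s$, where $0<\eps_0<1/2$. This method has loss at most $\eps_0$. If $F$ is affine on a region containing both trajectories, then \eqref{eq:Bbar} gives
\[
\nm{x_k-\bar x_k}=\eps_0s\bar W_{k-1}\Big(1-\frac{\bar W_{k-1}}{2\bar W_k}\Big)\nm{\nabla F(x_0)}\ge\frac14\eps_0sk^2\nm{\nabla F(x_0)}.
\]
This matches \eqref{eq:main} when $k$ is comparable to $N$. The choice $\eps_0=(\sqrt s)^r$, with $N\sqrt s\to T$, shows that the hypothesis of Corollary \ref{coro:order}(c) cannot be weakened to $\eps(s)=O((\sqrt s)^r)$.

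Second, insert $n$ arbitrary queries, whose gradients are never used, into \eqref{eq:ogm} with $N-n$ steps. This decreases the final parameter $\theta_N$ by at most $\sqrt2\,n$, so the loss is at most $4n/N$. The $n$ inserted iterates can be arbitrarily far from the trajectory. An exceptional set of order $\eps N$ is thus unavoidable.
\end{rem}

\section{Conclusion}\label{sec:con}
The framework of \cite{WL} derives resolution ODEs from the form of an algorithm. We have shown that, near optimality, the worst-case guarantee alone determines the continuous model, one order at a time. For constant parameters, any accelerated rate already forces an inertial limit along a subsequence.

The results concern methods whose coefficients are fixed in advance, guarantees that hold in every dimension, and bounded time intervals. For variable parameters, Theorem \ref{thm:limit} has no literal analogue, since one can interleave two accelerated methods with different limits. Describing all limits in that case, and treating adaptive or randomized methods, remain open.

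\end{document}
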